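\documentclass{article}
\usepackage{amsmath, amssymb}
\usepackage[a4paper,left=2.5cm,right=2.5cm,top=3cm,bottom=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\par\noindent{\sc Proof:}}{~\hfill$\Box$\par\medskip}

\begin{document}

\title{Equal areas, the roots of Hermite polynomials and the semicircle law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the classical theorem that the roots of the $n^{\rm th}$ monic
Hermite polynomial $H_n$, divided by $2\sqrt n$, are asymptotically distributed according to
the semicircle law. Cut $[-1,1]$ into $n$ intervals of equal area under the semicircle. By
differentiating a single arctangent we show that each interval contains a normalized root,
and hence exactly one. This proves the theorem, with error at most $1/n$ in the distribution
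function. The proof uses no moments, transforms or compactness, and does not assume that the
roots are real. As a consequence we recover the theorem of Kornyik and Michaletzky that the sum
of the $(2k)^{\rm th}$ powers of the roots is a polynomial in $n$ of degree $k+1$ whose leading
coefficient is the Catalan number $C_k$. A closer look at the arctangent also gives their second
coefficient, which is $\binom{2k-1}{k}-2^{2k-1}$ for $k\ge1$.
\end{abstract}

\section{Introduction}

The semicircle law describes both the eigenvalues of a large Wigner matrix and the roots of its
expected characteristic polynomial. If $A$ is a real symmetric $n\times n$ random matrix whose
entries $a_{ij}$, $i\le j$, are independent and centered, with variance $1$ off the diagonal,
then by a result of Forrester and Gamburd \cite{FG} the expectation of $\det(xI-A)$ is the monic
Hermite polynomial
\begin{equation}\label{def}
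H_n(x)=\sum_{i=0}^{\lfloor n/2\rfloor}(-1)^i\binom{n}{2i}(2i-1)!!\,x^{n-2i}.
\end{equation}
Comparing coefficients in (\ref{def}) gives Hermite's differential equation
\begin{equation}\label{ode}
H_n''(x)=xH_n'(x)-nH_n(x).
\end{equation}

The limit law for the roots of $H_n$ is classical (see \cite{Gaw}). Kornyik and Michaletzky
\cite{KM} proved it in two ways: by a fixed point argument for the generating function of the
moments, and by computing the moments with determinants and lattice paths. Shorter proofs are
known. One may write the moments as traces of powers of a tridiagonal matrix and count paths. Or
one may turn (\ref{ode}) into a Riccati equation for $H_n'/H_n$, and then either expand it at
infinity to get a recursion for the moments (cf.\ \cite{Lang}), or pass to the limit in the
Stieltjes transform (see \cite[Section 2.2.1]{DE} and, recently, \cite[Lemmas 2.4--2.6]{KL}).
Besides its main computation, each of these proofs needs three things: the fact that the roots
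are real, the moments or the transform of the semicircle law, and a theorem leading from moments
or transforms back to measures.

In Section \ref{sec:law} we prove the limit law without any of these. We also start from the
Riccati equation, but we use it on the interval where the roots lie. It shows that no interval of
semicircle mass $1/n$ is free of normalized roots. Since a polynomial of degree $n$ has only $n$
roots, this one inequality locates them all. There is no opposite inequality to prove, no error
term to estimate, and no separate treatment of the edges.

The tool is an old one. Our arctangent is a modified Pr\"ufer angle \cite{Pr}, and the inequality
amounts to a Sturm comparison with the Liouville--Green (WKB) approximation. For Sturm's method
applied to the classical polynomials see \cite[Chapter VI]{Sz} and \cite{Gat}. As far as we
recall, one-sided bounds for the WKB phase between consecutive zeros go back to Makai \cite{Mak}.
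Kocia \cite{Ko} observed that equal area partitions of a disc approximate the Hermite roots. We
claim no novelty for these ideas. Our contribution is to combine the one-sided bound with the
count of the roots into a complete proof from elementary calculus.

In Section \ref{sec:sums} we deduce the results of \cite{KM} on the power sums of the roots. Thus
the usual order is reversed, and the moments are obtained from the limit law.

\section{The semicircle law and the location of the roots}\label{sec:law}

For $n\ge1$ let $\xi_1,\dots,\xi_n$ be the roots of $H_n$, counted with multiplicity, and put
\[
\mu_n=\frac1n\sum_{j=1}^n\delta_{\xi_j/(2\sqrt n)},\qquad
\rho(x)=\frac2\pi\sqrt{1-x^2}\;\mathbf 1_{[-1,1]}(x).
\]
Define $-1=q_0<q_1<\dots<q_n=1$ by $\int_{-1}^{q_j}\rho=j/n$.

\begin{theorem}\label{thm:law}
For every $n\ge1$, each of the intervals $(q_{j-1},q_j)$, $1\le j\le n$, contains exactly one of
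the $n$ normalized roots $\xi_i/(2\sqrt n)$, and
\begin{equation}\label{rate}
\sup_{x\in\mathbb R}\Bigl|\mu_n\bigl((-\infty,x]\bigr)-\int_{-\infty}^x\rho\,\Bigr|\le\frac1n .
\end{equation}
In particular, $\mu_n$ converges weakly to $\rho(x)\,dx$ as $n\to\infty$.
\end{theorem}

\begin{proof}
Let $h(x)=H_n(2\sqrt n\,x)$, so that $h''=4n(xh'-nh)$ by (\ref{ode}). Suppose that $h$ has no zero
in $I=(q_{j-1},q_j)$. Then the functions
\begin{equation}\label{functions}
p=2n\sqrt{1-x^2},\qquad r=\frac{x}{2(1-x^2)},\qquad g=2nx-\frac{h'}{h},\qquad
\theta=\arctan\frac{g+r}{p}
\end{equation}
are smooth on $I$. We have $p'=-2rp$, $r'>0$ and
\[
g'=2n-4nx\,\frac{h'}{h}+4n^2+\Bigl(\frac{h'}{h}\Bigr)^2=g^2+p^2+2n .
\]
Therefore
\begin{equation}\label{key}
\theta'=p\,\frac{g'+r'+2r(g+r)}{p^2+(g+r)^2}
       =p\left(1+\frac{2n+r'+r^2}{p^2+(g+r)^2}\right)>p .
\end{equation}
Since $|\theta|<\pi/2$ and $p=\pi n\rho$, we get $\pi\ge\int_I\theta'>\int_Ip=\pi$, a
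contradiction.

So each of the $n$ intervals contains a root of $h$. As $\deg h=n$, these roots are simple and
there are no others. On $[q_{j-1},q_j]$ both distribution functions in (\ref{rate}) thus lie
between $(j-1)/n$ and $j/n$, and outside $[-1,1]$ they agree. This proves (\ref{rate}), and with
it the weak convergence.
\end{proof}

\begin{remark}
For constant $p$, the equation $g'=g^2+p^2$ is integrated by passing to $\arctan(g/p)$. When $p$
varies, differentiation produces an extra term linear in $g$. The shift $r=-p'/(2p)$ is chosen to
absorb this term into a square.
\end{remark}

\section{The power sums of the roots}\label{sec:sums}

Write $M_n(k)=\sum_{j=1}^n\xi_j^k$, and let $C_k=\frac1{k+1}\binom{2k}{k}$ be the $k^{\rm th}$
Catalan number.

\begin{theorem}[See \cite{KM}]\label{thm:sums}
Fix an integer $k\ge0$. For $n\ge1$ we have $M_n(2k+1)=0$, while $M_n(2k)$ is a polynomial in $n$
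of degree $k+1$ with leading coefficient $C_k$.
\end{theorem}

We shall use Newton's identities. They say that the power sums $m(l)$ of the roots of
$x^n+b_1x^{n-1}+\dots+b_n$ satisfy
\begin{equation}\label{newton}
m(l)=-lb_l-\sum_{i=1}^{l-1}b_i\,m(l-i)\qquad(l\ge1),
\end{equation}
where $b_i=0$ for $i>n$.

\medskip
\begin{proof}
The odd power sums vanish because $H_n(-x)=(-1)^nH_n(x)$. For $H_n$ we have $b_{2i-1}=0$ and
$b_{2i}=(-1)^i\binom n{2i}(2i-1)!!$, also when $2i>n$. These are polynomials in $n$. By
(\ref{newton}) and induction, so is $M_n(l)$ for every $l\ge1$, and $M_n(0)=n$.

By Theorem \ref{thm:law} the measures $\mu_n$ are supported in $[-1,1]$ and converge weakly.
Hence, substituting $x=\cos t$,
\begin{align}
\lim_{n\to\infty}\frac{M_n(2k)}{n^{k+1}}=\int_{-1}^1(2x)^{2k}\rho(x)\,dx
&=\frac1\pi\int_0^\pi(e^{it}+e^{-it})^{2k}(1-\cos2t)\,dt\nonumber\\
&=\binom{2k}{k}-\binom{2k}{k+1}=C_k.\label{catalan}
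\end{align}
Since $C_k\ne0$, this determines both the degree and the leading coefficient.
\end{proof}

Both theorems of \cite{KM} are now proved. That paper also computes the next coefficient. We can
obtain it by keeping the positive term that was discarded in (\ref{key}).

\begin{proposition}[See \cite{KM}]\label{prop:second}
For $k\ge1$ the coefficient of $n^k$ in $M_n(2k)$ is $\binom{2k-1}{k}-2^{2k-1}$.
\end{proposition}

\begin{proof}
Put $N=n+\frac12$ and now let $h(x)=H_n(2\sqrt N\,x)$. By Theorem \ref{thm:law} its roots are
$t_1<\dots<t_n$, all in $(-1,1)$. Set $t_0=-1$ and $t_{n+1}=1$. On the intervals $(t_j,t_{j+1})$
define $p,r,g,\theta$ by (\ref{functions}) with $N$ in place of $n$. Since $h''=4N(xh'-nh)$, we
have $g'=g^2-4N^2x^2+4Nn+2N=g^2+p^2$. So (\ref{key}) holds without the term $2n$, that is,
\begin{equation}\label{eps}
\theta'=\pi N\rho+\varepsilon,\qquad\text{where}\quad
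0<\varepsilon=\frac{p\,(r'+r^2)}{p^2+(g+r)^2}\le\frac{r'+r^2}{\pi N\rho}.
\end{equation}
The function $g+r$ has a simple pole with negative residue at each of $t_0,\dots,t_{n+1}$. Hence
$\theta$ increases from $-\pi/2$ to $\pi/2$ on each of the $n+1$ intervals. Let $f(x)=x^{2k}$.
Integrating $(f\theta)'$ over these intervals and adding, we obtain
\begin{equation}\label{trapezoid}
1+\sum_{j=1}^nf(t_j)=N\int_{-1}^1f\rho+\frac1\pi\int_{-1}^1f\varepsilon
+\frac1\pi\int_{-1}^1f'\theta .
\end{equation}
We determine the limits of the last two integrals as $n\to\infty$.

First, $\int_{-1}^1\varepsilon=(n+1)\pi-N\pi=\pi/2$. As $r$ and $\rho$ do not depend on $n$,
(\ref{eps}) shows that $\varepsilon\to0$ uniformly on compact subsets of $(-1,1)$. So the mass of
the positive function $\varepsilon$ concentrates at $\pm1$, where $f=1$, and
$\int_{-1}^1 f\varepsilon\to\pi/2$.

Second, $\theta^2$ extends continuously to $[-1,1]$. Hence for $-1\le a<b\le1$
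\[
\pi N\left|\int_a^b\theta\rho\,\right|
=\left|\frac{\theta^2(b)-\theta^2(a)}2-\int_a^b\theta\varepsilon\,\right|
\le\frac{\pi^2}8+\frac{\pi^2}4 .
\]
Thus $\int_{-1}^1\varphi\,\theta\rho\to0$ for every step function $\varphi$. Since
$|\theta\rho|\le1$ and step functions are dense in $L^1(-1,1)$, the same holds for every
integrable $\varphi$. The integrable function $\varphi=f'/\rho$ gives $\int_{-1}^1 f'\theta\to0$.

By (\ref{trapezoid}) and (\ref{catalan}) we now have
$\sum_{j=1}^nf(t_j)=4^{-k}C_kN-\frac12+o(1)$. Multiplying by $(4N)^k$,
\[
M_n(2k)=C_k\Bigl(n+\frac12\Bigr)^{k+1}-2^{2k-1}n^k+o(n^k).
\]
The left side is a polynomial in $n$ by Theorem \ref{thm:sums}, and
$\frac12(k+1)C_k=\binom{2k-1}{k}$. The claim follows.
\end{proof}

\begin{remark}
The bound (\ref{rate}) is optimal up to a factor of $2$. Indeed, a distribution function with a
jump of size $1/n$ is at uniform distance at least $1/(2n)$ from every continuous function.
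\end{remark}

\section{Concluding remarks}

The proof of Theorem \ref{thm:law} uses only two properties of $H_n$: its degree and its
differential equation. The semicircle enters directly, as the function $p$ in the identity
$g'=g^2+p^2+2n$, so it does not have to be recognized from its moments or its transform. That the
roots are real, simple and smaller than $2\sqrt n$ in absolute value comes out as part of the
conclusion.

The simplification concerns the limit law. If only the power sums are wanted, expanding the
Riccati equation at infinity is at least as quick as Section \ref{sec:sums}; for other treatments
of the second coefficient see \cite{DE} and \cite[Example 5.6]{AGP}. The present derivation
explains the two terms of that coefficient. The binomial term comes from the shift from $n$ to
$n+\frac12$, and the power of $2$ from a deficit of half a root at the two edges together.

\end{document}
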